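# Faithfulness of Local Independence for Arbitrary Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal learning from local independence assumes faithfulness. The usual defence of this assumption is that unfaithful mechanisms form a null set, which says nothing about systems whose pathways are tuned to cancel. We show that diffusions do not need generic mechanisms. For *every* smooth drift, and every initial state at which no edge has derivative zero, the process is faithful for almost all time constants and noise levels, subject only to a moment condition. For linear drifts the same holds in stationarity. For linear equations with a fixed initial state we also find all hypersurfaces of unfaithful drift matrices. They are explicit quadrics, and they occur if and only if two non-adjacent nodes have two common children. All other violations have codimension at least two.

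## 1 INTRODUCTION

Constraint-based causal learning reads independences as separations in a graph, and therefore relies on faithfulness (Spirtes et al., 2000). For Bayesian networks, unfaithful parameters form a null set (Meek, 1995), and there are nonparametric versions of this result (Boeken et al., 2024). The argument has two known weaknesses. Regulated and engineered systems are tuned so that pathways cancel, so their mechanisms are not generic (Hoover, 2001; Andersen, 2013). Moreover, the null set is large: in linear Gaussian models it consists of many hypersurfaces (Uhler et al., 2013).

In continuous time, conditional independence is replaced by local independence (Schweder, 1970; Didelez, 2008). Mogensen et al. (2018) proved a global Markov property for Itô processes and gave a complete learning algorithm for partially observed systems under faithfulness. They left open how often faithfulness holds. Later work has extended the Markov properties (Mogensen and Hansen, 2022; Boeken and Mooij, 2026) and characterized faithfulness as a property of an abstract independence model (Mogensen, 2024). It is also known that perfectly adapted systems can show effects in their transient response that are absent at equilibrium (Blom and Mooij, 2023).

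We answer the question of Mogensen et al. (2018) for diffusions, in a form that is false for structural equation models. The mechanisms may be nonlinear and chosen by an adversary, and only two numbers per node need to be generic (Theorems 7 and 8). For linear equations we then determine the unfaithful set up to codimension two (Theorem 12). The proofs combine a counting argument for walks with ideas from linear filtering (Kalman and Bucy, 1961) and structural control theory (Hautus, 1969; Lin, 1974). The entries of our matrices cannot be varied independently, so the standard structural results do not apply.

The supplementary material contains the proofs that are not given in the main text.

## 2 TUNED DYNAMICAL MODELS

Let $V$ be finite, $f:\mathbb R^V\to\mathbb R^V$ smooth, and $W$ a standard Brownian motion. We study

$$\tau_v\,dX^v_t=f_v(X_t)\,dt+\sigma_v\,dW^v_t,\qquad v\in V. \tag{1}$$

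We call $f_v$ the *mechanism*, $\tau_v>0$ the *time constant* and $\sigma_v>0$ the *noise level* of $v$. The graph of $f$ is $\mathcal D=(V,E)$, where $v\to k$ is an edge if $\partial_vf_k\not\equiv0$. Loops are allowed. The equilibria of the noiseless system, including those under interventions, depend on $f$ only (Mooij et al., 2013). Any tuning of steady-state effects is thus unaffected by $\tau$ and $\sigma$.

As a first example, take

$$f_\alpha=-x_\alpha,\quad f_\gamma=x_\alpha-x_\gamma,\quad f_\delta=x_\alpha-x_\delta,\quad f_\beta=x_\gamma-x_\delta-x_\beta .$$

The two pathways from $\alpha$ to $\beta$ are balanced. Adding independent errors to the equations $f=0$ gives a structural equation model in which $\alpha$ and $\beta$ are independent for all error variances. In (1), however, the past of $\alpha$ enters $f_\beta(X_t)$ through the kernel

$$\tau_\gamma^{-1}e^{-s/\tau_\gamma}-\tau_\delta^{-1}e^{-s/\tau_\delta}.$$

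The pathways cancel exactly when $\tau_\gamma=\tau_\delta$, whatever the noise levels.

As a second example, take

$$f_\alpha=-x_\alpha,\quad f_\beta=-x_\beta,\quad f_\gamma=x_\alpha+x_\beta-x_\gamma,\quad f_\delta=x_\alpha-x_\beta-x_\delta .$$

If $\sigma_\gamma=\sigma_\delta$, observing $\gamma$ and $\delta$ amounts to observing $\alpha$ and $\beta$ separately with independent errors. Conditioning on the two colliders then creates no dependence, whatever the time constants.

Neither generic noise levels nor generic time constants are therefore enough alone. We show that together they suffice.

## 3 GRAPHS AND WALKS

An edge $v\to k$ has two *marks*, a tail at $v$ and a head at $k$. A walk may repeat nodes and edges. An inner visit to a node is a *collider* if both adjacent marks are heads, and a *non-collider* otherwise. It is a *fork* if both marks are tails.

**Definition 1.** Let $C\subseteq V$, $\alpha\notin C$ and $\beta\in V$. A non-trivial walk from $\alpha$ to $\beta$ is *open* given $C$ if its colliders are in $C$, its non-colliders are outside $C$, and its last mark is a head.

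The node $\beta$ is $\mu$-separated from $\alpha$ given $C$, in the sense of Mogensen and Hansen (2020), if and only if there is no open walk. Their definition also allows colliders that are only ancestors of $C$. Such a collider can be replaced by an excursion along a shortest directed path to $C$ and back.

Introduce variables $a_v,b_v$ for $v\in V$. The *monomial* of a walk is the product of $a_kb_v$ over its edges $v\to k$, counted with multiplicity.

**Lemma 2.** Let $H'$ and $C$ be disjoint. Consider the non-trivial walks between two given nodes that have non-colliders in $H'$, colliders in $C$, a given last mark and, optionally, a given first mark. If there is such a walk, then one of those with fewest edges has a monomial that no other such walk has.

## 4 LOCAL INDEPENDENCE AND FAITHFULNESS

We consider two settings. In the first, which is that of Mogensen et al. (2018), $X_0$ is fixed and $t\in[0,T]$. In the second, $X$ is stationary and $t\in\mathbb R$. Let $\mathcal F^C_t$ be the completed history of $X^C$. It is right-continuous by Girsanov's theorem. Let $\lambda^\beta_t$ denote the drift of $X^\beta$.

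**Definition 3.** We write $\alpha\not\to\beta\mid C$ if
$$\mathbb E(\lambda_t^\beta\mid\mathcal F_t^{C\cup\{\alpha\}})=\mathbb E(\lambda^\beta_t\mid\mathcal F^C_t)\quad\text{a.s. for all }t.$$
The process is *faithful* to $\mathcal D$ if, for $\alpha\notin C$, this happens only when there is no open walk from $\alpha$ to $\beta$ given $C$.

Local independence of sets implies local independence of their elements, so single nodes suffice here. The converse of faithfulness is the global Markov property. Note that $\alpha\not\to\beta\mid C$ implies

$$\mathbb E\operatorname{Cov}(X^\alpha_u,\lambda^\beta_t\mid\mathcal F^C_t)=0,\qquad u\le t. \tag{2}$$

We identify parameter vectors with diagonal matrices and put $a=\sigma^{-1}$, $b=\sigma\tau^{-1}$. For any $x$, the process $Z=b^{-1}(X-x)$ has the same local independences as $X$ and solves

$$dZ_t=af(x+bZ_t)\,dt+dW_t. \tag{3}$$

### 4.1 LINEAR EQUATIONS

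Let $dX_u=B(u)X_u\,du+dW_u$. Assume either that $B$ is continuous and $X_0=0$, or that $B$ is constant and stable and $X$ is stationary. Fix $t,\beta,C$, and put

$$H=V\setminus C,\quad F=B_{HH},\quad G=B_{CH},\quad R=G^\top G,\quad g=B_{\beta H}(t)^\top .$$

Write the filtering error as a Wiener integral,

$$\Delta=\lambda^\beta_t-\mathbb E(\lambda_t^\beta\mid\mathcal F^C_t)=\int^t r(u)^\top dW_u,$$

and let $y(u)=\operatorname{Cov}(X_u,\Delta)$ for $u\le t$. The left side of (2) is $y_\alpha(u)$. As the process is Gaussian, $\alpha\not\to\beta\mid C$ holds if and only if $y_\alpha\equiv0$ for every $t$.

**Lemma 4.** The function $\xi=(r_H,y_H)$ satisfies

$$\xi'=M\xi,\qquad M=\begin{pmatrix}-F^\top&R\\ I&F\end{pmatrix},\qquad r_H(t)=g. \tag{4}$$

If $X_0=0$, then also $y(0)=0$.

The pattern of $M$ defines a directed graph $\Gamma$, which is the state graph of the Bayes-ball algorithm (Shachter, 1998). Each node $v\in H$ has two *twin* vertices, denoted $r_v$ and $y_v$. The arcs are

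- $r_k\to r_v$ and $y_v\to y_k$, for each edge $v\to k$ within $H$;
- $r_v\to y_v$, for each $v\in H$;
- $y_i\to r_j$, whenever $i$ and $j$ have a common child in $C$, where $i=j$ is allowed.

The *sources* are the vertices $r_v$ such that $v\to\beta$ is an edge. Take a directed walk in $\Gamma$ from a source to $y_\alpha$, and choose a common child for each arc of the third kind. Read backwards, this is an open walk from $\alpha$ to $\beta$. The correspondence is a bijection, and $n$ arcs correspond to $n$ edges.

For $X_0=0$ and $t=1$, equation (4) reads

$$r_H(u)=g+\int_u^1(F^\top r_H-Ry_H),\qquad y_H(u)=\int_0^u(r_H+Fy_H).$$

If $B$ is uniformly small, iteration gives a geometrically convergent sum over open walks,

$$y_\alpha(\tfrac12)=\sum_\omega\pm\int_{O_\omega}\ \prod_{(v\to k)\in\omega}B_{kv}. \tag{5}$$

Here $O_\omega$ is a polytope of positive volume in a unit cube, and each factor is evaluated at an integration variable or at time 1.

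### 4.2 NONLINEAR DIFFUSIONS

**Definition 5.** A state $x$ is *regular* if $\partial_vf_k(x)\neq0$ for every edge $v\to k$.

If $f$ is real analytic, almost every state is regular. We need the following continuity property.

**Lemma 6.** Suppose that the laws of $(\xi,\eta,Z)$ and $(\xi',\eta',Z')$ are within total variation distance $\delta$, and that the real variables $\xi,\eta,\xi',\eta'$ have fourth moments at most $K$. Then
$$|\mathbb E\operatorname{Cov}(\xi,\eta\mid Z)-\mathbb E\operatorname{Cov}(\xi',\eta'\mid Z')|\le c_K\delta^{1/3}.$$

**Theorem 7.** Let $f$ be any smooth drift and $x$ a regular state. There is a nonzero polynomial $p$ with the following property. If $p(\tau,\sigma)\ne0$, and $X$ solves (1) on $[0,T]$ with $X_0=x$ and $\sup_t\mathbb E|f(X_t)|^4<\infty$, then $X$ is faithful to $\mathcal D$.

*Proof.* It suffices to find a polynomial for each of the finitely many triples $(\alpha,\beta,C)$ that have an open walk. Fix one, and let $m$ be the least number of edges of an open walk.

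*Step 1: localization.* Let $\tilde f$ be smooth, compactly supported and equal to $f$ near $x$. For arbitrary real $a,b$, let $Z$ solve (3) with $\tilde f$ in place of $f$ and $Z_0=0$. Put

$$\Phi(a,b)=\mathbb E\operatorname{Cov}\big(Z^\alpha_{1/2},\ a_\beta\tilde f_\beta(x+bZ_1)\ \big|\ \mathcal F_1^C\big).$$

Suppose that $\alpha\not\to\beta\mid C$ holds for $X$, with parameters $(a,b)$. The process $(\varepsilon b)^{-1}(X_{\varepsilon^2u}-x)$, $u\in[0,1]$, solves (3) with parameters $(\varepsilon a,\varepsilon b)$. It agrees with the solution for $\tilde f$ unless $X$ leaves a fixed neighbourhood of $x$ before time $\varepsilon^2$. That event has probability $O(e^{-c/\varepsilon^2})$. The fourth moments required in Lemma 6 are bounded as $\varepsilon\to0$, so (2) gives

$$\Phi(\varepsilon a,\varepsilon b)=O(\varepsilon^N)\quad\text{for every }N. \tag{6}$$

We will show that $\Phi$ has a Taylor expansion at the origin whose homogeneous part $p_0$ of degree $2m$ is nonzero. Then (6) forces $p_0(\sigma^{-1},\sigma\tau^{-1})=0$, and clearing denominators proves the theorem.

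*Step 2: smoothness.* Let $\bar x'=ab\tilde f(\bar x)$ with $\bar x(0)=x$. For $\theta=(\kappa,a,b)$ with $\kappa\in[0,1]$, define

$$\mu_\theta(u,z)=\int_0^1a\,D\tilde f\big(\bar x(u)+q\kappa bz\big)\,bz\;dq .$$

Let $dY_u=\mu_\theta(u,Y_u)\,du+dW_u$ with $Y_0=0$. Put $\xi=Y^\alpha_{1/2}$, $\eta=\mu^\beta_\theta(1,Y_1)$ and $\Psi(\theta)=\mathbb E\operatorname{Cov}(\xi,\eta\mid\mathcal G)$, where $\mathcal G$ is generated by $Y^C$ on $[0,1]$.

For $\kappa>0$, the process $Y_u+\kappa^{-1}a\int_0^u\tilde f(\bar x)$ solves (3) for $\tilde f$ with parameters $(a/\kappa,\kappa b)$. It differs from $Y$ by a deterministic function, and so does its drift. Hence

$$\Psi(\kappa,a,b)=\Phi(a/\kappa,\kappa b),\qquad\kappa>0. \tag{7}$$

Let $Q$ be Wiener measure and $L=\exp(\int\mu_\theta^\top dY-\frac12\int|\mu_\theta|^2du)$. For small $(a,b)$, Girsanov's theorem and Bayes' formula give

$$\Psi=\mathbb E_Q(\xi\eta L)-\mathbb E_Q\!\left[\frac{\mathbb E_Q(\xi L\mid\mathcal G)\,\mathbb E_Q(\eta L\mid\mathcal G)}{\mathbb E_Q(L\mid\mathcal G)}\right].$$

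All $\theta$-derivatives of $\mu_\theta$ grow polynomially in $z$, locally uniformly in $\theta$. By the Burkholder–Davis–Gundy inequality, $\log L$ and $\eta$ are thus smooth functions of $\theta$ with values in every $L^q(Q)$, $q<\infty$. For real $q$, the Cauchy–Schwarz inequality gives

$$(\mathbb E_QL^q)^2\le\mathbb E_Q\exp\Big((2q^2-q)\int_0^1|\mu_\theta|^2du\Big).$$

Since $|\mu_\theta(u,z)|\le c|a||b||z|$, any given moments of $L$ and $1/L$ are bounded when $(a,b)$ is small enough. By Jensen's inequality, so are those of $1/\mathbb E_Q(L\mid\mathcal G)$. Hölder's inequality now justifies differentiating the formula for $\Psi$. Thus, for every $N$, the function $\Psi$ is $C^N$ on the product of $[0,1]$ and a neighbourhood of $(a,b)=0$.

*Step 3: a nonzero coefficient.* Let $c_{h,l}(\kappa)$ be the Taylor coefficient of $a^hb^l$ in $\Psi$, for multi-indices $h,l$. It is continuous in $\kappa$, and (7) gives $c_{h,l}(\kappa)=\kappa^{|l|-|h|}c_{h,l}(1)$ for $\kappa>0$. If $|h|=|l|$, the coefficient of $a^hb^l$ in $\Phi$ therefore equals $c_{h,l}(0)$.

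At $\kappa=0$ the equation for $Y$ is linear, with $B(u)=aD\tilde f(\bar x(u))b$. For small $(a,b)$ this matrix is supported on $E$, and $\bar x(u)=x+O(|a||b|)$. By (5), the part of degree $2m$ of $\Psi(0,a,b)$ is

$$\sum_{\omega}\pm\operatorname{vol}(O_\omega)\prod_{(v\to k)\in\omega}a_k\,\partial_vf_k(x)\,b_v,$$

summed over the open walks with $m$ edges. Every term is nonzero because $x$ is regular. By Lemma 2, some monomial occurs only once. It has $|h|=|l|=m$, so it also occurs in $p_0$. □

Some condition on $x$ is needed. If $f_\alpha=f_\gamma=0$, $f_\beta=x_\alpha x_\gamma$ and $X_0=0$, then $\alpha\not\to\beta\mid\emptyset$ for all $\tau$ and $\sigma$.

### 4.3 STATIONARY PROCESSES

The preceding proof detects dependence shortly after the start. The next results show that the conclusion is not confined to transients.

**Theorem 8.** Let $f(x)=Bx$, where $B$ is any matrix. For all $(\tau,\sigma)$ outside a proper algebraic set, if $\tau^{-1}B$ is stable, then the stationary solution of (1) is faithful to $\mathcal D$.

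**Corollary 9.** Let $f$ be smooth and Lipschitz, and let $x$ be regular with $f(x)=0$. The following holds for all $(\tau,\sigma)$ outside a proper algebraic set. If some positive definite $P$ satisfies $z^\top P\tau^{-1}f(x+z)\le-|z|^2$ for all $z$, then the stationary solution with noise levels $\varepsilon\sigma$ is faithful to $\mathcal D$ for all sufficiently small $\varepsilon>0$.

## 5 THE UNFAITHFUL SET

We now fix a graph $\mathcal D$ with a loop at every node and consider

$$dX_t=BX_t\,dt+dW_t,\qquad X_0=0. \tag{8}$$

Other fixed initial states only change the mean, and other noise levels are covered by (3). Let $\Omega\subseteq\mathbb R^E$ be the set of matrices whose graph is exactly $\mathcal D$. A set has *codimension at least $k$* if it lies in an algebraic set of dimension at most $|E|-k$.

### 5.1 THE HYPERSURFACES

We borrow the following name from Milo et al. (2002).

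**Definition 10.** A *bi-fan* $(i,j,S)$ consists of two distinct non-adjacent nodes $i,j$ and a set $S$ of at least two of their common children, such that every common child that is an ancestor of $S$ belongs to $S$. Its *quadric* is

$$Q_{ijS}=\Big\{B\in\Omega:\sum_{c\in S}B_{ci}B_{cj}=0\Big\}.$$

Let $\Gamma(B)$ be $\Gamma$ without the arcs $y_i\to r_j$ for which $R_{ij}=0$.

**Lemma 11.** Fix $\alpha\notin C$ and $\beta$. The set of $B\in\Omega$ such that $\alpha\not\to\beta\mid C$, although $\Gamma(B)$ has a directed path from a source to $y_\alpha$, has codimension at least two.

**Theorem 12.** The set of $B\in\Omega$ for which (8) is not faithful to $\mathcal D$ is the union of the quadrics of the bi-fans and a set of codimension at least two. In particular, it contains a hypersurface if and only if two non-adjacent nodes have two common children.

*Proof.* Let $B\in Q_{ijS}$, and take $\alpha=i$, $\beta=j$ and $C=\operatorname{an}(S)\setminus\{i,j\}$. For $c\in S$, the walk $i\to c\leftarrow j\to j$ is open. The coordinates in $\operatorname{an}(S)$ solve a closed linear equation, so we may assume that $V=\operatorname{an}(S)$. Then $H=\{i,j\}$, both $F$ and $R$ are diagonal, and $g_i=0$. By Lemma 4,

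$$(r_iy_i)'=r_i^2+R_{ii}y_i^2,\qquad y_i(0)=r_i(t)=0.$$

Integration gives $r_i\equiv0$, and hence $y_i\equiv0$. Thus $i\not\to j\mid C$, and $B$ is unfaithful.

Now let $B$ lie on none of the quadrics, and fix any $C$. By Lemma 11, it suffices to show that each arc $y_i\to r_j$ of $\Gamma$ with $R_{ij}=0$ can be replaced by a path in $\Gamma(B)$. Let $S$ be the set of common children of $i$ and $j$ in $C$. Since $R_{ij}=0$, we have $i\ne j$ and $|S|\ge2$, but $(i,j,S)$ is not a bi-fan. Note that $R_{pp}>0$ for every $p\in H$ with a child in $C$.

If $i\to j$, use $y_i\to y_j\to r_j$. If $j\to i$, use $y_i\to r_i\to r_j$. Otherwise some common child $k\notin C$ is an ancestor of $S$. There is then a directed path within $H$ from $k$ to a node $p$ with a child in $C$, and we use

$$y_i\to y_k\to\dots\to y_p\to r_p\to\dots\to r_k\to r_j .$$

For the last claim, two non-adjacent nodes with at least two common children form a bi-fan with the set of all their common children. Its quadric is a nonempty hypersurface. □

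Thus, if a system is tuned to satisfy one irreducible polynomial equation other than those of the bi-fans, almost every point of the resulting hypersurface is still faithful. The five-dimensional example of Mogensen et al. (2018) has no bi-fan.

Further pathways make an effect harder to hide. In a linear structural equation model, by contrast, a vanishing partial correlation is one equation however many pathways there are.

**Proposition 13.** Let $\alpha\notin C$ and $\alpha\ne\beta$. Suppose that there are $k$ distinct directed paths from $\alpha$ to $\beta$ whose sets of inner nodes are disjoint and avoid $C$. Then the set of $B\in\mathbb R^E$ with $\alpha\not\to\beta\mid C$ has codimension at least $k$.

For $k\ge2$ the bound is attained within $\Omega$ by $k$ paths $\alpha\to\gamma_i\to\beta$. Make the entries $B_{\gamma_i\gamma_i}$ equal and impose $\sum_iB_{\beta\gamma_i}B_{\gamma_i\alpha}=0$.

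### 5.2 CONSEQUENCES FOR LEARNING

Let $O\subseteq V$ be observed, and let $\mathcal G_0$ be the latent projection of $\mathcal D$ on $O$. If a local independence oracle agrees with $\mu$-separation in $\mathcal G_0$, the algorithm of Mogensen et al. (2018, Theorem 18) returns the maximal graph that is Markov equivalent to $\mathcal G_0$. Their Theorems 8 and 14 and Proposition 15 give conditions for the global Markov property, which cover (8).

**Corollary 14.**

1. If a process covered by Theorem 7 has the global Markov property, the algorithm is correct for every $O$.
2. For (8), if $\mathcal D$ has no bi-fan, the algorithm is correct for every $O$ outside a subset of $\Omega$ of codimension at least two.
3. For (8) and any $\mathcal D$, the separation step of the algorithm deletes no edge of $\mathcal G_0$ outside such a subset.

*Proof.* Latent projection preserves $\mu$-separation among the observed nodes (Mogensen and Hansen, 2020), so Theorems 7 and 12 give the first two claims. An edge of $\mathcal G_0$ between $\alpha$ and $\beta$ with a head at $\beta$ comes from a walk with no colliders and only latent inner nodes. For every $C\subseteq O\setminus\{\alpha\}$ and $B\in\Omega$, this gives a path in $\Gamma(B)$ from a source to $y_\alpha$. Lemma 11 gives the third claim. □

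## 6 CONCLUSION AND DISCUSSION

In a diffusion started at a regular state, no tuning of the mechanisms alone can enforce a violation of faithfulness. The time constants or noise levels must be tuned as well. In linear equations with a fixed start, the only violation that needs just one coincidence is the orthogonality in Definition 10.

The results have limits. They give no lower bound on the strength of dependence, they do not cover event processes, and nonlinear stationary systems are treated only for small noise. Theorem 12 also depends on the fixed start. In stationarity, if $\beta$ is its own only parent, then $\alpha\not\to\beta\mid\emptyset$ reduces to the single equation $\operatorname{Cov}(X^\alpha_0,X_0^\beta)=0$, so further hypersurfaces appear.

# SUPPLEMENTARY MATERIAL

## A PROOFS OF LEMMAS 2, 4 AND 6

*Proof of Lemma 2.* Let $m$ be the least number of edges. Give each node one cost for a head and one for a tail. Choose these costs in $(1,1+1/m)$ and linearly independent over $\mathbb Q$. The cost of a walk is the sum over its marks, so two walks have equal costs exactly when they have equal monomials. A cheapest walk has $m$ edges. We show that any two cheapest walks $\omega,\omega'$ coincide.

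If the first mark is not prescribed, a cheapest walk has no inner visit to its first node, since it could be started there. Its monomial then determines its first mark. So $\omega$ and $\omega'$ have the same end marks.

Disregard the end marks, and count heads minus tails at a node $v$. For $v\in C$ this is twice the number of colliders at $v$. For $v\in H'$ it is minus twice the number of forks at $v$. Hence the two walks have the same colliders and forks, which we call turning points. No turning point occurs twice, since the part between two occurrences could be cut out.

The parts of $\omega$ and $\omega'$ before a given turning point have equal costs. Otherwise, joining the cheaper part to the rest of the other walk would give a cheaper walk. The turning points therefore come in the same order. They cut the walks into directed pieces, and corresponding pieces have the same ends, direction and cost. Such pieces have the same inner nodes. None of these is repeated within a piece, and the joining argument shows that they come in the same order. Thus $\omega=\omega'$. □

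*Proof of Lemma 4.* Taking covariances with $\Delta$ in the equation for $X$ gives $y'=By+r$. As $\Delta$ is orthogonal to the history of $X^C$, we have $y_C=0$. Hence $r_C=-Gy_H$ and $y_H'=Fy_H+r_H$.

Let $\varphi$ be smooth with $\varphi_C=0$. Assume that it vanishes at time 0 or, in the stationary case, at all sufficiently early times. The variable

$$\Delta^\varphi=\int^t(\varphi'-B\varphi)^\top dW$$

satisfies $\operatorname{Cov}(X_u,\Delta^\varphi)=\varphi(u)$, so it is independent of $\mathcal F^C_t$. Therefore

$$\int^tr^\top(\varphi'-B\varphi)\,du=\operatorname{Cov}(\Delta,\Delta^\varphi)=\operatorname{Cov}(\lambda^\beta_t,\Delta^\varphi)=g^\top\varphi_H(t).$$

This is the weak form of $r_H'=-(B^\top r)_H=-F^\top r_H+Ry_H$ with $r_H(t)=g$. □

*Proof of Lemma 6.* Expected conditional covariance is bilinear and bounded by the product of the $L^2$ norms. Truncating the real variables at $\pm A$ therefore changes it by $O(1/A)$.

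For the truncated variables, let $e(Z)=\mathbb E(\xi\mid Z)$ and $e'(Z')=\mathbb E(\xi'\mid Z')$, with $|e|,|e'|\le A$. Put $s=\operatorname{sign}(e-e')$. Then

$$\mathbb E|e(Z)-e'(Z)|=\mathbb E\big[s(Z)(\xi-e'(Z))\big]\le4A\delta,$$

because the corresponding expectation for $(\xi',Z')$ is zero. The two expected conditional covariances are $\mathbb E[(\xi-e(Z))\eta]$ and $\mathbb E[(\xi'-e'(Z'))\eta']$, so they differ by $O(A^2\delta)$. Take $A=\delta^{-1/3}$. □

## B PROOFS OF THEOREM 8 AND COROLLARY 9

*Proof of Theorem 8.* Fix a triple $(\alpha,\beta,C)$ with an open walk. Let $U$ be the set of vertices of $\Gamma$ from which $y_\alpha$ can be reached. It contains a source, and no arc enters it from outside.

Suppose that $\alpha\not\to\beta\mid C$, and apply Lemma 4 to (3), whose matrix is $aBb$. The function $\xi_U$ solves an autonomous linear equation on $(-\infty,t]$. It is square integrable, it is nonzero at $t$, and its $y_\alpha$-coordinate vanishes. Its values therefore span a nonzero invariant subspace on which $y_\alpha=0$ and no eigenvalue is zero. Take a complex eigenvector in this subspace, with eigenvalue $z\neq0$, and multiply its coordinates $r_v$ by $a_v$ and $y_v$ by $b_v$. With $\zeta=z\tau_H$, we obtain a nonzero $\chi\in\mathbb C^U$ such that

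$$\begin{pmatrix}\zeta+F^\top&-G^\top\sigma_C^{-2}G\\-\sigma_H^2&\zeta-F\end{pmatrix}_{UU}\chi=0,\qquad\chi_{y_\alpha}=0. \tag{9}$$

Here $F$ and $G$ are blocks of the fixed matrix $B$.

Let $\mathcal Y$ be the algebraic set of $(\zeta,\sigma)\in\mathbb C^H\times(\mathbb C^*)^V$ for which (9) has a nonzero solution. Suppose that the exceptional $(\tau,\sigma)$ lie in no proper algebraic set. Then, for some irreducible component $\mathcal Y_0$, the map $(\zeta,\sigma,z)\mapsto(\zeta/z,\sigma)$ on $\mathcal Y_0\times\mathbb C^*$ has Zariski dense image. So $\mathcal Y_0$ is the whole space or a hypersurface whose equation involves some $\zeta_v$. In either case there is a $v\in H$ such that, for generic values of all variables except $\zeta_v$, some value of $\zeta_v$ gives a nonzero solution. We show that this is impossible.

For generic values, the principal block of (9) indexed by $U\setminus\{r_v,y_v\}$ is invertible. Eliminate these unknowns. If neither twin of $v$ is in $U$, this gives $\chi=0$. If both are, their coordinates $r,y$ satisfy

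$$\zeta_vr=c_{rr}r+c_{ry}y,\qquad\zeta_vy=(\sigma_v^2+c_{yr})r+c_{yy}y,\qquad c_rr+c_yy=0. \tag{10}$$

The coefficients are rational functions that involve neither $\zeta_v$ nor $\sigma_v$. If $v=\alpha$, then $(c_r,c_y)=(0,1)$.

For $v\ne\alpha$, expand the coefficients in powers of the $\zeta_w^{-1}$. Then $c_r$, $c_y$ and $c_{ry}$ are sums over the walks in $\Gamma$ from $r_v$ to $y_\alpha$, from $y_v$ to $y_\alpha$, and from $y_v$ to $r_v$, respectively, that have no twin of $v$ as an inner vertex. These correspond to families of walks as in Lemma 2, with $H'=H\setminus\{v\}$. Substitute $\zeta_w^{-1}=a_wb_w$ and $\sigma_w=a_w^{-1}$. Up to a common factor, each walk then contributes a nonzero multiple of its monomial. By Lemma 2, each of the three coefficients is nonzero whenever its family is nonempty.

Since $y_v\in U$ implies $r_v\in U$, three cases remain.

- Only $r_v$ is in $U$. Then $c_r\not\equiv0$ and $c_rr=0$, so $\chi=0$.
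- Both twins are in $U$ and $c_y\equiv0$. Every path from $y_v$ to $y_\alpha$ then passes through $r_v$, so $c_r\not\equiv0$ and $c_{ry}\not\equiv0$. Now (10) gives $r=0$ and then $y=0$.
- Both twins are in $U$ and $c_y\not\equiv0$. Then $y=\vartheta r$ with $\vartheta=-c_r/c_y$. If $r\neq0$, the first two equations of (10) give
$$\sigma_v^2=(c_{rr}+c_{ry}\vartheta-c_{yy})\vartheta-c_{yr}.$$
The right side does not involve $\sigma_v$, so this fails generically.

In every case $\chi=0$, which is a contradiction. □

*Proof of Corollary 9.* Exclude the algebraic set that Theorem 8 gives for $Df(x)$. The process $Z=(\varepsilon b)^{-1}(X-x)$ has unit noise and drift $\mu_\varepsilon(z)=af(x+\varepsilon bz)/\varepsilon$. This drift is $O(|z|)$ uniformly in $\varepsilon$ and converges locally uniformly to $Bz$, where $B=aDf(x)b$. The assumed inequality makes $B$ stable and bounds every stationary moment of $Z$ uniformly in $\varepsilon$.

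Fix $L'>L>0$. Compare $Z$ on $[-L',0]$ with the solution of the linear equation started from $Z_{-L'}$. By Girsanov's theorem the relative entropy tends to zero with $\varepsilon$. As $L'\to\infty$, the law of that linear solution on $[-L,0]$ approaches the stationary one in total variation, uniformly in $\varepsilon$. So $Z$ converges in total variation on $[-L,0]$ to the stationary linear process.

Fix a triple with an open walk. By Theorem 8, the limit has $y_\alpha(u)\ne0$ for $t=0$ and some $u\le0$. Let $\eta$ be either of $Z_u^\alpha\pm\mu^\beta_\varepsilon(Z_0)$, and take $L>|u|$. By the Markov property,

$$\mathbb E\operatorname{Var}(\eta\mid Z_{-L},Z^C_{[-L,0]})\le\mathbb E\operatorname{Var}(\eta\mid\mathcal F_0^C)\le\mathbb E\operatorname{Var}(\eta\mid Z^C_{[-L,0]}).$$

Since $\mu_\varepsilon(Z_0)-BZ_0\to0$ in $L^2$, Lemma 6 shows that both bounds converge to their values for the linear process.

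For the linear process, both bounds tend to the middle term as $L\to\infty$. For the upper bound this is martingale convergence. For the lower bound, write $\eta-\mathbb E(\eta\mid\mathcal F_0^C)=\Delta^\varphi$, in the notation of Appendix A, where now $\varphi,\varphi'\in L^2(-\infty,0]$ and $\varphi_C=0$. Cutting off $\varphi$ smoothly approximates this residual in $L^2$ by variables that are independent of $(Z_{-L},Z^C_{[-L,0]})$ for large $L$. This gives the claim.

The middle term therefore converges as $\varepsilon\to0$. By polarization, the left side of (2) tends to $y_\alpha(u)\neq0$. □

## C PROOFS FOR SECTION 5

Let $e$ be the coordinate vector of $y_\alpha$, and define

$$\Theta(z)=e^\top(zI-M)^{-1}\binom g0=\sum_{n\ge0}m_n(B)z^{-n-1}.$$

The coefficient $m_n(B)$ is a signed sum, over the open walks with $n$ edges, of the products of their entries. It is thus a homogeneous polynomial of degree $n$.

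Suppose that $\alpha\not\to\beta\mid C$. By Lemma 4 and analyticity, $e^\top\exp(sM)\binom{g}{y_H(t)}=0$ for all real $s$. As $t\to0$ we have $y_H(t)\to0$, because $X_0=0$. Hence

$$\alpha\not\to\beta\mid C\quad\Longrightarrow\quad\Theta\equiv0. \tag{11}$$

*Proof of Lemma 11.* Write $B=(w,d)$, where $d=(B_{vv})_{v\ne\beta}$ and $w$ consists of the other entries. The vector $g$ and the off-diagonal part of $M$ depend on $w$ only. Consider the semialgebraic set of $B\in\Omega$ for which $\Theta\equiv0$ and $\Gamma(B)$ has a path from a source to $y_\alpha$. By (11) it suffices to bound its dimension. We show that its projection on $w$, and each of its fibres, lie in proper algebraic sets.

For the projection, let $m$ be the least number of edges of an open walk. The polynomial $m_m$ is nonzero by Lemma 2. It depends on $w$ only, since a shortest walk in $\Gamma$ uses no diagonal entry of $M$.

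For the fibres, fix $w$. We must show that $\Theta$ does not vanish identically in $(z,d)$. The difficulty is that the diagonal entries of $M$ are tied: they are $h_{r_v}=-d_v$ and $h_{y_v}=d_v$.

*Step 1: reduction to shortest paths.* Let $n$ be the number of vertices of a shortest path in $\Gamma(B)$ from the set of sources to $y_\alpha$. Replace $(z,d)$ by $(K,Kd)$ and let $K\to\infty$. Then $K^n\Theta$ tends to

$$\sum_\pi c(\pi)\prod_{x\in\pi}(1-h_x)^{-1}. \tag{12}$$

The sum is over the shortest paths, each $c(\pi)$ is a nonzero constant, and $h_x$ is read as 0 at the twins of $\beta$. A vertex has the same position on all shortest paths that contain it. If $\beta\in H$, then $r_\beta$ is a source. In that case $r_\beta$ can only have position 1, and $y_\beta$ can only have position 2, directly after $r_\beta$.

Choose an inclusion-minimal $N\subseteq H\setminus\{\beta\}$ such that some shortest path uses only nodes of $N\cup\{\beta\}$. Call such shortest paths *surviving*. Letting $d_v\to\infty$ for $v\notin N\cup\{\beta\}$ leaves only the surviving paths in (12). By minimality, each of them visits every node of $N$.

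*Step 2: returns are symmetric.* We claim that if $y_v$ precedes $r_v$ on a surviving path, then the stretch between them has the form

$$y_{p_0},\dots,y_{p_k},r_{p_k},\dots,r_{p_0},\qquad p_0=v. \tag{13}$$

The stretch begins with a maximal run $y_{p_0},\dots,y_{p_k}$ and ends with a maximal run $r_{q_l},\dots,r_{q_0}$, where $q_0=v$. Both $p_k$ and $q_l$ have a child in $C$, so $R_{p_kp_k}$ and $R_{q_lq_l}$ are positive. The stretch can therefore be replaced by (13), which has $2k+2$ vertices, or by its analogue for $q$, which has $2l+2$. The stretch itself has at least $k+l+2$ vertices. As the path is shortest, $k=l$, the two runs make up the whole stretch, and both replacements give surviving paths.

Thus $y_{p_i}$ and $y_{q_i}$ have the same position, and so have $r_{p_i}$ and $r_{q_i}$. Moreover $q_i\ne\beta$, because $r_{q_i}$ is not in position 1. So $q_i\in N$, and the path that uses (13) must visit $q_i$. This forces $q_i=p_i$ and proves the claim.

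*Step 3: isolating one path.* Build a surviving path $\pi$ vertex by vertex, always keeping an initial segment of a surviving path. Whenever possible, choose a vertex of a node of $N$ that has not yet been visited.

When this is impossible, the next vertex is unique. In position 1 it must be $r_\beta$. In a later position it must be the twin of an earlier vertex. If it is $y_v$, it directly follows $r_v$, because $r_v\to y_v$ is an arc. If it is $r_v$, then (13) determines $v$ from the segment built so far. These two options exclude each other: if (13) applies and the segment ends in $r_p$, then $y_p$ has already been used.

For $v\in N$, let $x_v$ be the first vertex of $v$ on $\pi$. By induction on the position, $\pi$ is the only surviving path that contains every $x_v$. Multiply the sum over surviving paths by $\prod_{v\in N}(1-h_{x_v})$, and let each $h_{x_v}\to1$. The twin of $x_v$ then has $h\to-1$, so its factor tends to $1/2$. Every path that misses some $x_v$ contributes zero, while $\pi$ contributes $c(\pi)$ times a power of $1/2$. Hence (12) is not identically zero. □

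*Proof of Proposition 13.* By (11), the set in question lies in the complex cone $\{B\in\mathbb C^E:m_n(B)=0\text{ for all }n\}$. A complex algebraic cone that meets a $k$-dimensional linear subspace only at the origin has codimension at least $k$, and the same bound then holds for its real points. We construct such a subspace.

For $\theta\in\mathbb C^k$, give the value $\theta_i$ to the edges of the $i$th path and to the loops at its $\ell_i$ inner nodes. Set all other entries to zero. Then $R=\iota\,gg^\top$, where $\iota=1$ if $\beta\in C$ and $\iota=0$ otherwise. The vector $(\hat r,\hat y)=(zI-M)^{-1}\binom g0$ satisfies

$$(z+F^\top)\hat r=(1+\iota\,g^\top\hat y)\,g,\qquad(z-F)\hat y=\hat r .$$

The scalar factor tends to 1 as $z\to\infty$. Row $\alpha$ of $F$ is zero, so $z\Theta(z)=\hat r_\alpha$. After changing the sign of $z$, the identity $\Theta\equiv0$ therefore implies

$$z\,g^\top(z-F)^{-1}e_\alpha=\sum_{i=1}^k\frac{\theta_i^{\ell_i+1}}{(z-\theta_i)^{\ell_i}}\equiv0 .$$

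At most one path has $\ell_i=0$, and letting $z\to\infty$ shows that its $\theta_i$ is zero. Suppose that some other $\theta_i$ equals $\vartheta\ne0$. The leading coefficient of the pole at $\vartheta$ is then a positive integer times a power of $\vartheta$, which is impossible. Hence $\theta=0$. □
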